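# On Tree Codes over Partial Orders and the Price of Delayless Decoding in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree code reproduces each source symbol from the current and preceding code symbols. We determine how far the tree coding theorem survives when "preceding" refers to a partial order. Consider a finite-alphabet memoryless source and a rate $R=\ln d$ at which the distortion–rate function exceeds its minimum and is not affine immediately to the left. We prove that $D(R)$ is asymptotically achievable if and only if the largest antichain contains a vanishing fraction of the sites. For the array $\{1,\dots,n\}^k$, ordered coordinatewise, the least total excess distortion is $\Theta((\ln n)^{7/2})$ for $k=2$ and $\Theta(n^{k-2})$ for $k\ge3$. The lower bounds apply to all codes. The upper bounds are attained by the natural extension of the random tree ensemble, and under Merhav's symmetry condition they hold almost surely for every individual source array.

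**Index Terms:** tree coding, rate–distortion theory, redundancy, partial order, directed polymer, up–right matching, delay.

## 1 Introduction

The coding theorem for tree source codes goes back to Jelinek [1], Gallager [2], and Davis and Hellman [3]. Merhav [4] identified the best path of a random tree code with the ground state of a directed polymer. He deduced that, under a symmetry condition, the ensemble achieves $D(R)$ almost surely for every individual sequence. He also emphasized that the decoder is delayless. To first order, then, delayless decoding is free.

The second order is understood as well. Results on branching random walks [5],[6] show that the total distortion of the symmetric ensemble exceeds $nD(R)$ by a term of order $\ln n$. The corresponding walk without symmetry is treated in [7]. Unrestricted block codes also have logarithmic redundancy, see Zhang, Yang and Wei [8] and, for a recent general variable-length result, Fan [9].

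In this paper, we ask how much further the decoder can be restricted. We let the source be indexed by a partially ordered set, and we allow the reproduction at a site to depend only on the code symbols at or below that site. A total order gives a tree code. The main new example is an image whose decoder is delayless in both coordinates. Every corner rectangle of the image is then decodable from the same rectangle of the compressed array, and all sites of an antidiagonal can be decoded in parallel.

For an array of side $n$ in dimension $k\ge2$, the results above leave a wide gap. Running a tree code along each line gives a total excess distortion of $O(n^{k-1}\ln n)$ in the symmetric case, while the block coding converse gives only $\Omega(\ln n)$. We know of no better earlier bounds. For finite-alphabet memoryless sources, under the conditions on the rate given in the abstract, we close the gap up to constant factors. The answer is $(\ln n)^{7/2}$ in the plane and $n^{k-2}$ in higher dimensions. Under the same conditions, we characterize the partial orders on which $D(R)$ is achievable at all.

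Informally, the exponent $7/2$ arises as follows. The region below a monotone staircase must be described by its own code symbols. In a box of area $M$, the worst staircase makes the required information fluctuate by $\sqrt M(\ln n)^{3/4}$. Suppressing this fluctuation costs $(\ln n)^{3/2}$ in distortion, and the cost is paid separately in each of about $(\ln n)^2$ dyadic boxes.

Several ingredients come from earlier work. The exponent $3/4$ is that of up–right matching, due to Shor [10], Leighton and Shor [11], and Rhee and Talagrand [12], see also [13]. The count of $(\ln n)^2$ scales is familiar from the persistence of the Brownian sheet [14]. Our ensemble has the dependence structure of the nonhierarchical random energy model of Bolthausen and Kistler [15], who found its limiting free energy by a second moment argument with one constraint for each subset of components. They keep the number of components fixed. Here every site is a component, and we study a much finer scale.

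The paper is organized as follows. Section 2 contains notation and background. In Section 3, we define the codes, state the results, and prove them. Section 4 concludes, and two auxiliary estimates are proved in the Appendix.

## 2 Notation Conventions and Background

### 2.1 Notation Conventions

Source and reproduction variables are written in capitals and their values in lower case. Arrays are in boldface, and $\mathbf E$ denotes expectation. We put $[n]=\{1,\dots,n\}$. For a function $f$ on a finite set, $f(A)$ stands for $\sum_{v\in A}f_v$.

A subset $A$ of a partially ordered set is a *lower set* if $u\le v\in A$ implies $u\in A$. An *antichain* is a set of pairwise incomparable elements, and the *width* is the size of a largest antichain. Subsets of $\mathbb N^k$ carry the coordinatewise order.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the source, the distortion function, the rate, and $k$. In statements about $[n]^k$, $n$ is taken sufficiently large. The standard concentration and comparison inequalities that we use by name can be found in [16].

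### 2.2 Background

Let $P=\{p(x)\}$ be a memoryless source on a finite alphabet $\mathcal X$, with every $p(x)>0$. Let $\mathcal Y$ be finite and let $\rho:\mathcal X\times\mathcal Y\to[0,\rho_{\max}]$ be the distortion function. Fix $R=\ln d$, with $d\ge2$ an integer. We assume throughout that
$$D:=D(R)>\mathbf E\min_y\rho(X,y).$$

The optimality conditions of rate–distortion theory [17, Section 2.5] provide $\beta\in(0,\infty)$ and an optimal output distribution $Q=\{q(y)\}$ with the following properties. Define
$$\lambda(x)=-\ln\sum_yq(y)e^{-\beta\rho(x,y)},\qquad \tau(y)=-\ln\sum_xp(x)e^{\lambda(x)-\beta\rho(x,y)}.$$
Then $\tau(y)\ge0$, with equality if $q(y)>0$. The test channel $q(y)e^{\lambda(x)-\beta\rho(x,y)}$ has mutual information $R$ and distortion $D$. Finally,
$$\mathbf E\lambda(X)=R+\beta D\le R'+\beta D(R')\qquad\text{for all }R'\ge0.\tag{1}$$

We also use the up–right matching theorem [11]–[13], in the form given in [13]. Place $M\ge2$ independent uniform points in the unit square and give them independent fair signs. Match as many plus points as possible to distinct minus points lying below and to the left of them. The number $U_M$ of unmatched points satisfies
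$$\mathbf EU_M\le C\sqrt M(\ln M)^{3/4}.\tag{2}$$

To state the lattice estimates that we need, set
$$(\Lambda,\alpha)=\begin{cases}\big((\ln n)^{3/4},\ 1/2\big)&k=2,\\ \big(n^{k/3-1},\ 1/3\big)&k\ge3.\end{cases}$$

**Lemma 1.** *Consider a $k$-dimensional box of $M$ sites whose sides are powers of two not exceeding $n$, and let $\Gamma=\Lambda M^{1-\alpha}$.*

*(a) The box has at most $e^{2\Gamma}$ lower sets. For $k=2$, it has at most $e^{2\sqrt M}$.*

*(b) If the variables $\xi_v$ are independent, centered and bounded by $1$, then $\mathbf E\max_A|\xi(A)|\le C\Gamma$, where $A$ ranges over the lower sets of the box.*

**Lemma 2.** *Let $a_1,a_2$ be sufficiently large powers of two, and let $\varepsilon_v$ be independent fair signs on $[a_1]\times[a_2]$. With $A$ ranging over lower sets,*
$$\mathbf E\max_A\varepsilon(A)\ge c\sqrt{a_1a_2}\,\big[\ln\min(a_1,a_2)\big]^{3/4}.$$

These are lattice forms of known discrepancy estimates. We prove both in the Appendix.

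## 3 Main Results

### 3.1 The Codes and Their Redundancy

Let $\mathcal V$ be a partially ordered set with $N$ sites and width $w$, and let $\{X_v\}_{v\in\mathcal V}$ be independent with law $P$. A *code on $\mathcal V$* operates as follows.

* *Encoding:* The encoder sees the whole source array and selects an index array $\mathbf j\in[d]^{\mathcal V}$.
* *Decoding:* The reproduction at $v$ is a function of $\{j_u:u\le v\}$ only.

The *redundancy* of $\mathcal V$ is
$$\mathcal R(\mathcal V)=\min\ \mathbf E\sum_{v\in\mathcal V}\rho(X_v,Y_v)-ND,$$
where the minimum is over all codes on $\mathcal V$. Randomization cannot reduce this quantity, since a randomized code is a mixture of deterministic ones.

In the *random ensemble*, one reproduction letter is drawn independently from $Q$ for each site $v$ and each value of $\{j_u:u\le v\}$, and the encoder minimizes the total distortion. On a chain, this is the ensemble of [4]. We draw the ensemble once on $\mathbb N^k$, and write $\rho_n(\mathbf x)$ for the minimum total distortion of the array $\mathbf x$ on $[n]^k$.

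We shall refer to two conditions. The second is the symmetry condition of [4].

**(C)** *The function $D(\cdot)$ is not affine on any interval $[R',R]$ with $R'<R$.*

**(S)** *For $Y\sim Q$, the law of $\rho(x,Y)$ does not depend on $x$.*

Both hold, for example, for a uniform source on more than $d$ letters with Hamming distortion.

**Theorem 1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that every finite partial order satisfies $\mathcal R(\mathcal V)\le\epsilon N+C_\epsilon w$. Under (C), it also satisfies*
$$\mathcal R(\mathcal V)\ge c\,w^2/N.$$
*Thus, under (C), a sequence of partial orders has $\mathcal R(\mathcal V)/N\to0$ if and only if $w/N\to0$.*

For arrays, define
$$\Delta_n=\begin{cases}(\ln n)^{7/2}&k=2,\\ n^{k-2}&k\ge3.\end{cases}$$

**Theorem 2.** *Under (C), $\mathcal R([n]^k)\ge c\Delta_n$ for every $k\ge2$.*

**Theorem 3.** *For every $k\ge2$, the average over the source and the ensemble satisfies $\mathbf E\rho_n(\mathbf X)\le n^kD+C\Delta_n$. Under (S), for every individual array $\mathbf x\in\mathcal X^{\mathbb N^k}$, almost surely*
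$$|\rho_n(\mathbf x)-n^kD|\le C\Delta_n\quad\text{for all large }n.$$

Theorems 2 and 3 give $\mathcal R([n]^k)=\Theta(\Delta_n)$ under (C), without any symmetry assumption.

Condition (C) cannot simply be omitted from Theorem 1. Suppose that $D(\cdot)$ is affine on $[(1-\theta)R,(1+\theta)R]$. Place a chain of $t$ sites below an antichain of $\theta t$ sites, and place both below another chain of $t$ sites. Encode the first chain at rate $(1-\theta)R$, and use its spare indices to describe the antichain at rate $R$. The indices of the antichain then raise the rate of the last chain to $(1+\theta)R$. The distortion per site tends to $D$, although $w/N$ is constant.

### 3.2 Proof of Theorem 1

For the upper bound, take a block code of rate $R$ and some length $m$, with distortion at most $D+\epsilon$ per letter. By Dilworth's theorem, $\mathcal V$ can be partitioned into $w$ chains. Along each chain, let the indices of every block of $m$ sites describe the next block. At most $2m$ sites per chain remain undescribed, so $C_\epsilon=2m\rho_{\max}$ suffices.

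For the converse, we introduce the backward channel, its information density, and the conditional mean of that density:
$$W(x|y)=p(x)e^{\lambda(x)-\beta\rho(x,y)+\tau(y)},\qquad i(x,y)=\ln\frac{W(x|y)}{p(x)},\qquad \bar\imath(y)=\sum_xW(x|y)\,i(x,y).$$
Call $y$ *tight* if $\tau(y)=0$.

We first derive a consequence of (C). Consider the linear program of minimizing $\sum_yq'(y)\bar\imath(y)$ over $q'\ge0$ supported on tight letters, subject to $\sum_yq'(y)W(x|y)=p(x)$ for all $x$. A feasible $q'$ defines a test channel whose mutual information $R'$ equals the objective, and whose distortion $D'$ satisfies $R'+\beta D'=R+\beta D$. By (1) and convexity, $D(\cdot)$ is affine between $R'$ and $R$. Hence (C) gives $R'\ge R$.

Since $Q$ is feasible with value $R$, linear programming duality provides a function $\varphi$ such that
$$\mathbf E\varphi(X)=R,\qquad \sum_xW(x|y)\varphi(x)\le\bar\imath(y)+C\tau(y)\quad\text{for all }y.\tag{3}$$
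The term $C\tau(y)$ takes care of the finitely many letters that are not tight. It follows that
$$i(\cdot,y)\text{ is nonconstant for every tight }y.\tag{4}$$
Indeed, otherwise $W(\cdot|y)=P$, and (3) would give $R\le0$.

Now fix an optimal deterministic code. Let $\mathbf J$ be its index array, and write $\mathcal R=\mathcal R(\mathcal V)$. For $U\subseteq\mathcal V$, let $\mathcal D(U)$ be the relative entropy of the conditional law of $\{X_v\}_{v\in U}$ given $\mathbf J$ with respect to $\prod_{v\in U}W(\cdot|Y_v)$, averaged over $\mathbf J$. Since $\mathbf J$ is a function of the source and $H(\mathbf J)\le NR$, a standard computation using (1) gives
$$\mathcal D(\mathcal V)=H(\mathbf J)-\sum_v\mathbf E\,i(X_v,Y_v)\le\beta\mathcal R-\sum_v\mathbf E\tau(Y_v).$$

The reference measure is a product, so $\mathcal D$ is superadditive on disjoint sets. Put $e_v=[\mathcal D(\{v\})+\mathbf E\tau(Y_v)]^{1/2}$. For every family of disjoint sets $b$, we then have
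$$\sum_ve_v^2\le\beta\mathcal R,\qquad\sum_b\mathcal D(b)\le\beta\mathcal R.\tag{5}$$
By Pinsker's inequality, replacing the conditional law of $X_v$ by $W(\cdot|Y_v)$ changes each of $\mathbf E\varphi(X_v)$ and $\mathbf E\,i(X_v,Y_v)$ by at most $Ce_v$. Together with (3) and the boundedness of $\tau$, this yields
$$\mathbf E\tau(Y_v)\le Ce_v,\qquad \mathbf E\bar\imath(Y_v)\ge R-Ce_v,\qquad \mathbf E\,i(X_v,Y_v)\ge R-Ce_v.\tag{6}$$

Let $S(A)=\sum_{v\in A}[i(X_v,Y_v)-R]$. If $A$ is a lower set, the reproductions on $A$ depend only on the indices $\mathbf j_A$ on $A$. Bounding the term of the selected indices by the sum over all $\mathbf j_A$, we obtain
$$\mathbf Ee^{S(A)}\le d^{-|A|}\sum_{\mathbf j_A}\mathbf E\prod_{v\in A}\frac{W(X_v|y_v(\mathbf j_A))}{p(X_v)}=1.\tag{7}$$

Take an antichain $U$ of size $w$, and let $A$ be the lower set that it generates. Once the indices on $A\setminus U$ are fixed, the index at $v\in U$ affects no reproduction in $A$ other than $y_v$. In (7), we may therefore maximize over each such index separately, instead of summing over it. This gives $\mathbf Ee^{S(A)}\le\zeta^w$, where
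$$\zeta=\max_{y_1,\dots,y_d}\frac1d\sum_x\max_{1\le l\le d}W(x|y_l).$$
Here $\zeta<1$, because $d\ge2$ and $W$ is strictly positive. By Jensen's inequality, (6) and (5),
$$w\ln(1/\zeta)\le-\mathbf ES(A)\le C\sum_ve_v\le C\sqrt{N\mathcal R}.$$
This proves Theorem 1. ∎

### 3.3 Proof of Theorem 2

The level sets of $v_1+\dots+v_k$ partition $[n]^k$ into at most $kn$ antichains. Thus $w\ge n^{k-1}/k$, and Theorem 1 settles the case $k\ge3$.

Let $k=2$, and keep the notation of Subsection 3.2. Consider the boxes
$$b=(a_1,2a_1]\times(a_2,2a_2],$$
where $a_1,a_2$ are powers of two in $[\sqrt n,n/2]$. They are disjoint, and there are at least $c(\ln n)^2$ of them. For each one, put
$$M_b=a_1a_2,\qquad b^+=[2a_1]\times[2a_2],\qquad F_b=\max_AS(A),$$
where $A$ ranges over the lower sets of $b$. We bound $\mathbf EF_b$ from both sides.

*The upper bound.* If $A$ is a lower set of $b$, then $(b^+\setminus b)\cup A$ is a lower set of $[n]^2$. By (7) and Lemma 1(a),
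$$\mathbf E\exp\{S(b^+\setminus b)+F_b\}\le e^{2\sqrt{M_b}}.$$
Jensen's inequality and (6) give
$$\mathbf EF_b\le2\sqrt{M_b}+Ce(b^+).\tag{8}$$

*The lower bound.* Condition on $\mathbf J$, which fixes the letters $y_v$. Let $\mathbf E'$ denote expectation when the $X_v$, $v\in b$, are instead drawn independently from $W(\cdot|y_v)$. Under this law, $\xi_v=i(X_v,y_v)-\bar\imath(y_v)$ is centered.

We attach a random sign to each site, independently across sites. If $y_v$ is tight, then $\xi_v$ has positive variance by (4), and we set
$$\Pr\{\varepsilon_v=1\mid\xi_v\}=\frac12+\frac{\eta\,\xi_v}{2\,\mathbf E'\xi_v^2}.$$
The constant $\eta>0$ is chosen small enough for this to be a probability for all tight letters. Then $\varepsilon_v$ is fair and $\mathbf E'\{\xi_v|\varepsilon_v\}=\eta\varepsilon_v$. If $y_v$ is not tight, we take $\varepsilon_v$ fair and independent of $\xi_v$. In both cases,
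$$\mathbf E'\{\xi_v|\varepsilon_v\}\ge\eta\varepsilon_v-C\tau(y_v).$$

Let $\hat A$ maximize $\varepsilon(A)$ over the lower sets of $b$, with a fixed rule for ties. The numbers $\pi_v=\Pr\{v\in\hat A\}$ do not depend on $\mathbf J$. Since $F_b\ge S(\hat A)$, Lemma 2 yields
$$\mathbf E'F_b\ge c\sqrt{M_b}(\ln n)^{3/4}+\sum_{v\in b}\pi_v\big[\bar\imath(y_v)-R-C\tau(y_v)\big].\tag{9}$$

We now return to the true conditional law. Changing one source letter changes $F_b$ by at most $C$. The bounded differences inequality therefore gives
$$\ln\mathbf E'e^{-t(F_b-\mathbf E'F_b)}\le Ct^2M_b\qquad(t>0).$$
By the variational formula for relative entropy, optimized over $t$, any law at divergence $\delta$ from the product law gives $F_b$ a mean of at least $\mathbf E'F_b-C\sqrt{M_b\delta}$. Apply this to the conditional law given $\mathbf J$, average over $\mathbf J$, and use (6) in (9). We obtain
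$$\mathbf EF_b\ge c\sqrt{M_b}(\ln n)^{3/4}-Ce(b)-C\sqrt{M_b\mathcal D(b)}.\tag{10}$$

*Summation over the boxes.* Comparing (8) with (10), we find that for large $n$,
$$c(\ln n)^{3/2}\le\mathcal D(b)+\frac{e(b^+)^2}{M_b}.\tag{11}$$
The rectangles $b^+$ overlap, and we handle them by a Hardy-type inequality. Since $\sum_{v\in b^+}(v_1v_2)^{-1/2}\le8\sqrt{M_b}$, the Cauchy–Schwarz inequality gives
$$\sum_b\frac{e(b^+)^2}{M_b}\le8\sum_ve_v^2\sqrt{v_1v_2}\sum_{b:\,v\in b^+}\frac1{\sqrt{M_b}}\le C\sum_ve_v^2.$$
The last step sums two geometric series, over $a_1\ge v_1/2$ and $a_2\ge v_2/2$. Summing (11) over all boxes and applying (5), we get $c(\ln n)^{7/2}\le\mathcal R$. ∎

### 3.4 Proof of Theorem 3

Let $\mathcal V=[n]^k$ and $N=n^k$. We look for a codeword that uses slightly less information than $R$ at early sites and slightly more at late sites. We first design this profile, and then show that the ensemble contains such a codeword.

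*The profile.* Partition $\mathcal V$ into the dyadic boxes $b=\mathcal V\cap\prod_l[a_l,2a_l)$, where the $a_l\le n$ are powers of two, including $1$. Put $M_b=\prod_la_l$ and $\Gamma_b=\Lambda M_b^{1-\alpha}$. Let $\ell=(\ln n)^3$ for $k=2$, and $\ell=n^{k-5/2}$ for $k\ge3$.

Call $b$ *large* if $M_b\ge\ell$, and let $B$ be the union of the other boxes. There are at most $(1+\log_2n)^k$ boxes in all. Moreover, for every large $b$,
$$|B|\le\ell(1+\log_2\ell)^k=o(\Delta_n),\qquad\Gamma_b\ge(\ln n)^{9/4},\qquad\Gamma_b^2/M_b\ge(\ln n)^{3/2}.\tag{12}$$
For a lower set $A$, let $\Gamma[A]$ be the sum of $\Gamma_b$ over the large boxes that meet $A$.

Define
$$g_v=\Lambda\max\{v_1\cdots v_k,\ \ell\}^{-\alpha}.$$
Then $\max_vg_v\to0$, and
$$\sum_vg_v^2\le\Lambda^2\Big(\sum_{t\le n}t^{-2\alpha}\Big)^k\le C\Delta_n.$$

If a lower set $A$ meets a large box $b$, then it contains the sites of $\prod_l(a_l/2,a_l]$. There are at least $2^{-k}M_b$ of these sites, and $g_v\ge\Lambda M_b^{-\alpha}$ at each of them. These sets are disjoint for distinct boxes, so
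$$g(A)\ge2^{-k}\Gamma[A].\tag{13}$$

Let $v^*=(n+1-v_l)_{l=1}^k$ be the reflection of $v$. For a lower set $A$, the set $\bar A=(\mathcal V\setminus A)^*$ is also a lower set. Put
$$h_v=\frac{2g(\mathcal V)}N\sum_{l=1}^k\frac{n+1-2v_l}n,\qquad f^0_v=g_v-g_{v^*}+h_v.$$

Suppose that $u=|A|/N\le1/2$. If $A$ occupies a fraction $z$ of a line in direction $l$, the sum of $(n+1-2v_l)/n$ over its sites on that line is $nz(1-z)$. The Efron–Stein inequality, applied to the indicator of $A$ at a uniform site, therefore gives
$$h(A)\ge2g(\mathcal V)u(1-u)\ge u\,g(\mathcal V).$$
Harris' inequality gives $g(A^*)\le u\,g(\mathcal V)$. Hence $f^0(A)\ge g(A)$.

If instead $|A|>N/2$, the antisymmetry $f^0_{v^*}=-f^0_v$ gives $f^0(A)=f^0(\bar A)\ge g(\bar A)$.

Our profile is $f_v=2^kKf^0_v+\Delta_n/N$, where the constant $K$ is chosen below. It satisfies
$$\max_v|f_v|\to0,\qquad f(\mathcal V)=\Delta_n,\qquad\sum_vf_v^2\le C\Delta_n,\tag{14}$$
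and, by (13), for every lower set $A$,
$$f(A)\ge\begin{cases}K\Gamma[A]&|A|\le N/2,\\ K\Gamma[\bar A]+\Delta_n/2&|A|>N/2.\end{cases}\tag{15}$$

*An auxiliary distribution.* From now on, reproduction letters range over the support of $Q$. Let $Q_s(y|x)$ be the channel proportional to $q(y)e^{-s\rho(x,y)}$, and let
$$r(s)=\sum_{x,y}p(x)Q_s(y|x)\ln\frac{Q_s(y|x)}{q(y)}.$$
Then $r(\beta)=R$ and $r'(s)=s\sum_xp(x)\operatorname{Var}_{Q_s(\cdot|x)}\rho(x,Y)$.

Call a letter $x$ *nondegenerate* if $\rho(x,\cdot)$ is nonconstant on the support of $Q$. Such a letter exists because $R>0$, and so $r'(\beta)>0$. For $v\notin B$, we can therefore choose $\beta_v$ with
$$r(\beta_v)=R-f_v,\qquad|\beta_v-\beta|\le C|f_v|.$$
For $v\in B$, set $\beta_v=0$.

Given $\mathbf x$, let $\Pi_{\mathbf x}=\prod_vQ_{\beta_v}(\cdot|x_v)$. For a reproduction array $\mathbf y$ and $v\notin B$, define
$$\iota_v=\ln\frac{Q_{\beta_v}(y_v|x_v)}{q(y_v)},\qquad\xi_v=\iota_v-R+f_v,\qquad\kappa_v=\ln\frac{Q_{\beta_v}(y_v|x_v)}{Q_\beta(y_v|x_v)}.$$
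Set all three to zero on $B$.

When $\mathbf X$ is drawn from the source and $\mathbf Y$ from $\Pi_{\mathbf X}$, the $\xi_v$ are independent and centered. For large $n$, we have $|\xi_v|\le2\beta\rho_{\max}+2R$, a bound that does not depend on $K$.

Let $G=G(\mathbf x)$ be the set of arrays $\mathbf y$ with the following three properties.

1. $|\xi(A\cap b)|\le C_1\Gamma_b$ and $|\xi((A\cap b)^*)|\le C_1\Gamma_b$, for every large box $b$ and every lower set $A$.
2. $|\xi(\mathcal V)|\le\Delta_n/4$.
3. $\kappa(\mathcal V)\le C_2\Delta_n$.

Membership in $G$ does not depend on the letters in $B$. Outside $B$, we have the identity
$$\beta\rho(x_v,y_v)=\lambda(x_v)-R+f_v-\xi_v+\kappa_v.$$
By (12) and (14), every $\mathbf y\in G$ therefore satisfies
$$\beta\sum_v\rho(x_v,y_v)\le\sum_v\lambda(x_v)-NR+C\Delta_n.\tag{16}$$

*The probability of $G$.* Apply Lemma 1(b) to each large box and to its reflection, padding truncated boxes with zeros. By the bounded differences inequality and (12), there is a constant $C_1$, independent of $K$, for which property 1 fails with joint probability at most $e^{-c(\ln n)^{3/2}}$. Fix this $C_1$ and put $K=C_1+3$.

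Call $\mathbf x$ *typical* if the following hold:

* property 1 fails with $\Pi_{\mathbf x}$-probability at most $e^{-c(\ln n)^{3/2}}$;
* the $\Pi_{\mathbf x}$-mean of $T=\xi(\mathcal V)$ has absolute value at most $C\sqrt{N\ln N}$;
* at least $cN$ sites outside $B$ carry nondegenerate letters.

With suitable constants, the inequalities of Markov and Hoeffding show that $\mathbf X$ is typical with probability at least $1-N^{-2}$. Under (S), all letters are nondegenerate and the law of $\{\xi_v\}$ under $\Pi_{\mathbf x}$ does not depend on $\mathbf x$. In that case, every array is typical.

Fix a typical $\mathbf x$. Under $\Pi_{\mathbf x}$, we have $|\kappa_v|\le C|f_v|$ and $\mathbf E\kappa_v\le Cf_v^2$. By (14) and Hoeffding's inequality, property 3 fails with probability at most $e^{-c\Delta_n}$ when $C_2$ is large enough.

For property 2, tilt $\Pi_{\mathbf x}$ by $e^{\theta T}$. For $|\theta|\le1$, the tilted variance of $T$ lies between $cN$ and $CN$. Hence some $\theta$ with $|\theta|\le C\sqrt{(\ln N)/N}$ makes the tilted mean zero. By the Berry–Esseen theorem, for a sufficiently large constant $C_3$, the event $|T|\le C_3$ has tilted probability at least $c/\sqrt N$. Undoing the tilt and using Jensen's inequality,
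$$\Pi_{\mathbf x}\{|T|\le C_3\}\ge e^{\theta\mathbf ET-|\theta|C_3}\,\frac c{\sqrt N}\ge N^{-C}.$$
The failure probabilities of properties 1 and 3 are smaller than every power of $1/N$. Thus
$$\Pi_{\mathbf x}(G)\ge N^{-C}\qquad\text{for every typical }\mathbf x.\tag{17}$$

*The second moment.* Let $\mathbf Y(\mathbf j)$ be the random codeword with indices $\mathbf j$. Consider the restricted partition function
$$Z=d^{-N}\sum_{\mathbf j}\Phi(\mathbf Y(\mathbf j)),\qquad\Phi(\mathbf y)=1\{\mathbf y\in G\}\,e^{\iota(\mathcal V)}.$$
Each codeword has independent letters with law $Q$, so $\mathbf EZ=\Pi_{\mathbf x}(G)$.

For two index arrays $\mathbf j,\mathbf j'$, let $A_0$ be the largest lower set on which they agree. Their codewords share the letters on $A_0$ and use independent letters elsewhere. If $A_0\subseteq B$, the two values of $\Phi$ are independent.

Otherwise, let $A$ be the lower set generated by $A_0\setminus B$, so that $\iota(A_0)=\iota(A)$. Drop the indicator from the second factor and integrate its letters outside $A_0$. This gives
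$$\mathbf E\{\Phi(\mathbf Y(\mathbf j))\Phi(\mathbf Y(\mathbf j'))\}\le\Pi_{\mathbf x}(G)\max_{\mathbf y\in G}e^{\iota(A)}.$$
The set $A$ belongs to the family $\mathcal A$ of nonempty lower sets whose maximal elements all lie outside $B$. The fraction of pairs that agree on a given $A$ is $e^{-R|A|}$. Chebyshev's inequality now yields
$$\Pr\{Z=0\}\le\frac1{\Pi_{\mathbf x}(G)}\sum_{A\in\mathcal A}\max_{\mathbf y\in G}e^{\iota(A)-R|A|}.\tag{18}$$

Since $f_v\le R$, we have $R|A|-\iota(A)\ge f(A)-\xi(A)$. For $|A|>N/2$, we also use $\xi(A)=\xi(\mathcal V)-\xi(\bar A^*)$. By (15) and properties 1 and 2, every $\mathbf y\in G$ satisfies
$$R|A|-\iota(A)\ge\begin{cases}3\Gamma[A]&|A|\le N/2,\\ 3\Gamma[\bar A]+\Delta_n/4-C|B|&|A|>N/2.\end{cases}$$

A set $A\in\mathcal A$ is determined by its intersections with the large boxes, and at least one of these is nonempty. It is also determined by $\bar A\cap B$ together with the intersections of $\bar A$ with the large boxes. We use the first description when $|A|\le N/2$ and the second otherwise. By Lemma 1(a), the sum in (18) is at most
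$$\Big[\prod_{b\text{ large}}(1+e^{-\Gamma_b})-1\Big]+2^{|B|}e^{C|B|-\Delta_n/4}\prod_{b\text{ large}}(1+e^{-\Gamma_b}).$$
By (12), this is at most $e^{-(\ln n)^2}$. Together with (17), it gives $\Pr\{Z=0\}\le N^{-2}$ for every typical $\mathbf x$.

*Completion of the proof.* When $Z>0$, some codeword lies in $G$, and (16) bounds $\beta\rho_n(\mathbf x)$. Average over the source and the code, and use (1). The exceptional events contribute at most $CN\cdot N^{-2}$, so $\mathbf E\rho_n(\mathbf X)\le ND+C\Delta_n$.

Under (S), every array is typical and $\lambda(x)=R+\beta D$ for all $x$. Hence
$$\Pr\{\rho_n(\mathbf x)>ND+C\Delta_n\}\le N^{-2}.$$
In the other direction, the Chernoff bound and a union bound over the $d^N$ codewords give $\Pr\{\rho_n(\mathbf x)\le ND-\Delta_n\}\le e^{-\beta\Delta_n}$. Both bounds are summable in $n$, and the Borel–Cantelli lemma completes the proof. ∎

## 4 Conclusion

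For finite-alphabet memoryless sources and rates satisfying our standing assumption and (C), we have established three facts. (i) The tree coding theorem extends to exactly those partial orders whose width is a vanishing fraction of their size. (ii) Delayless decoding in all coordinates costs $\Theta((\ln n)^{7/2})$ in the plane and $\Theta(n^{k-2})$ in dimension $k\ge3$. Unlike in one dimension, these costs are of larger order than the redundancy of block codes. (iii) The direct extension of the random tree ensemble attains these orders, so code design can improve its redundancy by at most a constant factor.

We have not determined whether $\mathcal R([n]^k)/\Delta_n$ converges, nor the order of the redundancy on affine segments of the distortion–rate function.

## Appendix

**Proof of Lemma 1.** Order the sides so that $a_1\ge\dots\ge a_k$.

(a) An $a_1\times a_2$ rectangle has $\binom{a_1+a_2}{a_1}$ lower sets. Since $\ln(1+z)\le\sqrt z$,
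$$\ln\binom{a_1+a_2}{a_1}\le a_1\ln\Big(1+\frac{a_2}{a_1}\Big)+a_2\ln\Big(1+\frac{a_1}{a_2}\Big)\le2\sqrt{a_1a_2}.$$
By slicing the box into such rectangles, the logarithm of its number of lower sets is at most
$$2\sqrt{a_1a_2}\;a_3\cdots a_k.\tag{19}$$
For $k=2$, this is $2\sqrt M$. For $k\ge3$, it is at most $2\Lambda M^{2/3}$, because $M\le(a_1a_2)^{3/2}n^{k-3}$.

(b) By symmetrization and contraction, it suffices to treat independent fair signs $\varepsilon_v$.

Let $k=2$ and $M\ge2$. Divide the unit square into $a_1\times a_2$ equal cells, and place $M$ signed points as in (2). Let $\chi_v$ be the sum of the signs in cell $v$. The partner of a matched plus point in a lower set $A$ also lies in $A$. Hence $\chi(A)\le U_M$, and by symmetry, $\mathbf E\max_A|\chi(A)|\le2\mathbf EU_M$.

The array $\{\chi_v\}$ has the law of $\{\varepsilon_v|\chi_v|\}$, with the signs independent of $\chi$. Also, $\mathbf E|\chi_v|\ge(1-1/M)^{M-1}\ge1/e$, and this mean is the same for all $v$. Jensen's inequality gives $\mathbf E\max_A|\varepsilon(A)|\le2e\,\mathbf EU_M$. Now apply (2) with $M\le n^2$.

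Let $k=3$. For $m=1,2,4,\dots,a_1$, divide side $l$ into $\min(m,a_l)$ equal parts, and let $A_m$ be the union of the resulting cells contained in $A$. Then $A_m\subseteq A_{2m}$ and $A_{a_1}=A$.

Let $t_l$ be the cell sides. If $v\in A\setminus A_m$, then $v+(t_l-1)_{l=1}^3\notin A$. Shifting one coordinate at a time, we obtain
$$|A\setminus A_m|\le\sum_l(t_l-1)M/a_l\le3M/m.$$
The set $A_{2m}\setminus A_m$ is determined by $A_{2m}$. By (19), the logarithm of the number of its possible values is at most $Cm\min(m,a_3)$. The sub-Gaussian maximal inequality therefore gives
$$\mathbf E\max_A|\varepsilon(A)|\le\sqrt M+C\sum_m\sqrt{M\min(m,a_3)}\le C\sqrt{Ma_3}\Big(1+\ln\frac{a_1}{a_3}\Big)\le CM^{2/3}.$$
The last step uses $a_3\le M^{1/3}(a_3/a_1)^{1/3}$.

For $k>3$, sum this bound over the three-dimensional slices. The result is $CM^{2/3}(a_4\cdots a_k)^{1/3}\le C\Lambda M^{2/3}$. ∎

**Proof of Lemma 2.** We adapt the multiscale construction by triangles from [10],[11], and combine it with a Gaussian comparison.

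Let $m$ be the largest power of two with $m^2\le\min(a_1,a_2)$, and divide the rectangle into $m\times m$ equal cells. By the $L^1$ form of the Berry–Esseen theorem, a sum of fair signs can be coupled to a centered Gaussian of the same variance with expected absolute error at most $C$. Over all cells, the expected error is at most $Cm^2\le C\sqrt{a_1a_2}$. It therefore suffices to prove, for independent standard Gaussians $\gamma_v$ on $[m]^2$, that
$$\mathbf E\max_A\gamma(A)\ge c\,m(\ln m)^{3/4}.\tag{20}$$

Put $L=\lfloor(\ln m)/4\rfloor$ and $\theta=1/(4\sqrt L)$. Consider the $4$-adic intervals $I\subseteq[0,1]$ of generations $0,\dots,L-1$. Let $t_I$ be the tent supported on $I$ with slopes $\pm1$. Its integral is $|I|^2/4$.

A *labeling* $\sigma$ assigns a number to each interval, subject to the following rule. The function $\theta\sum_{I'\supsetneq I}\sigma_{I'}t_{I'}$ has constant slope on $I$. If this slope is at most $1/2$ in absolute value, then $I$ is *active* and $\sigma_I\in\{-1,1\}$. Otherwise, $\sigma_I=0$.

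The function $h_\sigma=\theta\sum_I\sigma_It_I$ has slopes bounded by $1/2+\theta<1$ in absolute value. So $1-z+h_\sigma(z)$ decreases from $1$ to $0$, and
$$A_\sigma=\{v\in[m]^2:\ v_2\le m-v_1+m\,h_\sigma(v_1/m)\}$$
is a lower set.

For distinct labelings $\sigma,\sigma'$, let $\Sigma$ be the sum of $|I|^2$ over the maximal intervals on which they differ. Such an interval is active for both labelings and carries opposite signs. The squared lengths of its proper descendants sum to at most $|I|^2/3$. Hence $\int|h_\sigma-h_{\sigma'}|\ge\theta\Sigma/3$. Allowing for rounding and for the error of the Riemann sum,
$$\mathbf E[\gamma(A_\sigma)-\gamma(A_{\sigma'})]^2=|A_\sigma\triangle A_{\sigma'}|\ge\frac{m^2\theta\Sigma}3-2m\ge\frac{m^2\theta\Sigma}6.$$
The last step holds for large $m$, since $\Sigma\ge16^{-L}\ge m^{-0.7}$.

Now take independent standard Gaussians $\gamma'_{I,\omega}$, one for each interval $I$ and each assignment $\omega$ of labels to $I$ and its ancestors. Let $\sigma[I]$ be the assignment induced by $\sigma$, and define
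$$Z_\sigma=\frac{m\sqrt\theta}4\sum_{I\text{ active}}|I|\,\gamma'_{I,\sigma[I]}.$$
The terms of $Z_\sigma$ and $Z_{\sigma'}$ coincide except on the maximal intervals of disagreement and their descendants. Thus
$$\mathbf E(Z_\sigma-Z_{\sigma'})^2\le\frac{m^2\theta}{16}\cdot2\cdot\frac43\,\Sigma=\frac{m^2\theta\Sigma}6.$$
The Sudakov–Fernique inequality gives $\mathbf E\max_\sigma\gamma(A_\sigma)\ge\mathbf E\max_\sigma Z_\sigma$.

Choose $\sigma$ greedily from the top, taking at each active interval the sign with the larger Gaussian. Given the choices at its ancestors, this sign is fair and the selected Gaussian has mean $1/\sqrt\pi$. The slope that decides whether a given interval is active is thus a martingale sum with variance at most $L\theta^2=1/16$. By Chebyshev's inequality, the interval is active with probability at least $3/4$. Each generation has total length one, so
$$\mathbf E\max_\sigma Z_\sigma\ge\frac{m\sqrt\theta}4\cdot\frac{3L}{4\sqrt\pi}\ge c\,mL^{3/4}.$$
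This proves (20). ∎
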